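\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{Minimax Caching with Time Domain Buffer Sharing and Unknown Content Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite receiver buffer that is shared over time by pushed content items is studied. Each item is requested at most once, after an independent random delay whose distribution is its request delay information (RDI). The arrival sequence is arbitrary. It is assumed only that the communication-storage tradeoff of a user who knows this sequence in advance lies below a given curve. For every such curve, the smallest miss ratio that a causal user can guarantee is determined. It equals the miss ratio of the hardest memoryless source whose clairvoyant tradeoff lies below the curve, where a memoryless source has exponential delays with a possible atom at zero. The formula is exact for divisible files, and holds for indivisible files of equal size in the large buffer limit. It is approached by probabilistic caching on a virtual clock. When each file fits in the buffer and the total demand is much larger than the buffer, a policy that is not told the curve approaches the formula for all curves at once. The same formula applies to a user without RDI on deterministic traces in which every item is requested. Finally, if the items that may still be requested never total more than $\rho$ times the buffer size, the optimal competitive ratio for the effective throughput is found, under the same conditions on divisibility. It is $\sqrt{2\rho}-\frac13+o(1)$ as $\rho\to\infty$.
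\end{abstract}

\section{Introduction}

Pushing content to a user before it is requested converts storage into bandwidth, and the rate of this conversion is a central subject of caching theory \cite{MAN}. When each item is read at most once, the cost of caching it depends on how long it stays in the buffer. The relevant prediction is then the distribution of its request delay, known as the request delay information (RDI) \cite{RDI}.

Chen and Poor \cite{CP} derived the communication-storage tradeoff of this model under an average buffer constraint. They showed how to attain it with random maximum caching times, and treated a finite buffer as a loss system. Since a receiver seldom knows the arrival process, they also proposed arithmetic caching, in which decisions depend on local RDI and one adjustable scalar. Their analysis assumes a steady arrival stream. It leaves open how much of the tradeoff survives when nothing is known about future arrivals, and which policy preserves the most.

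Competitive analysis gives partial answers in two related models. In paging, an online cache is compared with Belady's offline optimum \cite{Belady} at one benchmark size \cite{ST,Fiat,Young91,BBN}. Young \cite{Young91,Young94} showed that considering many cache sizes together leads to much stronger guarantees, and bounded the resulting ratios. In weighted interval scheduling with preemption, which is caching with RDIs concentrated on one possible request time, no constant competitive ratio exists \cite{Woeginger,CI}. With $k$ distinct lengths on one machine, Canetti and Irani \cite{CI} proved a randomized lower bound of order $\sqrt k$, and an upper bound of $2k$ is given in \cite{BK}. We are not aware of an exact guarantee in terms of an entire tradeoff curve in either model, or of one that covers general RDIs.

In this paper, we obtain such a guarantee. Let the buffer size be $L$. Suppose that a user who knew the arrivals in advance could achieve a miss ratio of at most $\mu(x)$ with buffer size $xL$, for every $x\ge0$. We prove that the minimax miss ratio of a causal user is
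\begin{equation}
\label{Psi}
\Psi(\mu)=\max\big\{\theta(1-u)\ \big|\ (\theta,u)\in[0,1]^2,\ \theta\,\psi(ux)\le\mu(x)\text{ for all }x\ge0\big\},
\end{equation}
where $\psi$ is the inverse of $m\mapsto1-m+m\ln m$ on $[0,1]$, extended by zero. This holds for arbitrary independent request delays. It is exact at every $L$ for divisible files, and holds as $L\to\infty$ for indivisible files of unit size. The policy uses the RDI only through the probability that a waiting item will still be requested, whereas the converse allows the user to know every RDI completely. We also remove the need to know $\mu$, at a cost that can be made arbitrarily small when the total demand is large. The same method gives the optimal competitive ratio under bounded overload, including that of weighted interval scheduling as the number of machines grows.

Several ingredients are borrowed. The virtual clock is the dual variable of primal-dual paging \cite{Young94}, and Bansal, Buchbinder, and Naor \cite{BBN} evict a fraction that is exponential in this variable. Our basic timers follow the randomized ski rental distribution of Karlin \emph{et al.} \cite{KMMO}. They are combined by exponential weights \cite{FS}, as online algorithms are in \cite{BB}. The converse uses nested intervals, as in \cite{CI}, and uniformly random requests, as in \cite{Knuth,Fiat,Young91}. The function $m(1-\ln m)$ also appears in the offline bound for Poisson requests in \cite{CC}.

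Section II describes the model. Section III develops caching with a virtual clock, and Section IV makes it universal. Section V proves the converse and the minimax theorem. Section VI treats bounded overload. Sections VII and VIII contain numerical values and conclusions.

\section{System Model}

An \emph{instance} is a finite list $(\tau_k,b_k,P_k)$, $k=1,\ldots,n$. Item $k$ has size $b_k>0$ and arrives at time $\tau_k$, where $\tau_1\le\cdots\le\tau_n$. It is requested at time $\tau_k+X_k$. The delays $X_k\in[0,\infty]$ are independent with distributions $P_k$, and $X_k=\infty$ means that the item is never requested. Let $\chi_k$ be the indicator of $X_k<\infty$, and let $q_k=\Pr\{X_k=\infty\}$. The total demand $W=\sum_kb_k(1-q_k)$ is assumed to be positive. An RDI supported on $\{d,\infty\}$ for some $d$ is called \emph{two-point}. An instance in which every delay is deterministic and finite is called a \emph{trace}.

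We refer to the $j$th arrival as step $j$. Item $k\le j$ is \emph{pending} at step $j$ if $\tau_k+X_k>\tau_j$. Its residual demand probability is then
\[
\omega_{kj}=\Pr\{X_k<\infty\mid X_k>\tau_j-\tau_k\}\le1-q_k .
\]
A pending item is \emph{live} if $\omega_{kj}>0$. Almost surely, an item that is eventually requested is live whenever it is pending.

At step $j$, a policy with buffer size $L$ keeps a fraction $z_{kj}\in[0,1]$ of each pending item, subject to $\sum_kb_kz_{kj}\le L$. Discarded data are lost, so $z_{kj}$ is nonincreasing in $j$. Nothing is gained by discarding between arrivals. When an item is requested, the fraction held is read from the buffer and the rest is missed. An item with $X_k=0$ is read on reception and is never missed. A \emph{whole-file} policy has $z_{kj}\in\{0,1\}$. Bookkeeping data are not charged to the buffer.

Let $M$ be the expected amount of requested data that is missed. The miss ratio is $m=M/W$, and the effective throughput is $R=W-M$. Policies may be randomized, with the instance fixed beforehand. All policies observe past requests and cannot observe future ones. They differ in their knowledge of the instance.
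\begin{itemize}
\item An \emph{informed} policy knows the entire instance in advance.
\item A \emph{causal} policy learns $(\tau_k,b_k,P_k)$ at step $k$.
\item A \emph{blind} policy learns only $(\tau_k,b_k)$ at step $k$.
\end{itemize}

Let $M^*(\ell)$ be the infimum of $M$ over informed policies with buffer size $\ell$. Put $R^*(\ell)=W-M^*(\ell)$. The function $m^*(\ell)=M^*(\ell)/W$ is the communication-storage tradeoff of the instance. On a trace, an informed policy knows every request time, so $m^*$ is the offline benchmark of Belady. A \emph{profile} is any function $\mu:[0,\infty)\to[0,1]$. An instance \emph{obeys} $\mu$ if
\[
m^*(xL)\le\mu(x)\quad\text{for all }x\ge0 .
\]
Setting $\mu(x)=1$ imposes no condition at $x$. Our aim is to find the minimax miss ratio
\[
V_L(\mu)=\inf_{\text{causal policies}}\ \ \sup_{\text{instances obeying }\mu}m .
\]

\section{Caching with a Virtual Clock}

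In this section, the profile is known to the user. We first interpret Eq. (\ref{Psi}), and then construct a policy whose miss ratio is arbitrarily close to this bound.

\subsection{The Tradeoff of Memoryless Sources}

Let $\varphi(m)=1-m+m\ln m$, which decreases from $1$ to $0$ on $[0,1]$. Let $\psi$ be its inverse, with $\psi(y)=0$ for $y\ge1$. Write $p_A=1-e^{-A}$. We shall use
\begin{equation}
\label{var}
\int_0^Ase^{-s}ds=\varphi(e^{-A}),\qquad \psi(y)=\sup_{A>0}\frac{p_A-y}{A}\quad(y\ge0).
\end{equation}
To check the second identity, note that the derivative of $(p_A-y)/A$ in $A$ has the sign of $y-\varphi(e^{-A})$. For $0<y<1$, the maximum is therefore at $e^{-A}=\psi(y)$ and equals $e^{-A}$. The cases $y=0$ and $y\ge1$ follow by letting $A\to0$ and $A\to\infty$. In particular, $\psi$ is convex.

Consider a stationary source in which a fraction $\theta$ of the items have exponential delays of unit mean and the others have zero delay. Suppose that caching everything takes average space $L/u$. The rate-cost function of exponential RDI is linear \cite[Corollary 1]{CP}, so average space $L$ gives the miss ratio $\theta(1-u)$. A clairvoyant user would keep just the items whose delays are below a threshold $A$. By Eq. (\ref{var}), its miss ratio with average space $xL$ is $\theta\psi(ux)$. Hence $\Psi(\mu)$ is the largest miss ratio among the memoryless sources whose clairvoyant tradeoff lies below $\mu$.

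\subsection{The Virtual Clock Policy}

A \emph{retention function} is a continuous nonincreasing function $g:[0,\infty)\to[0,1]$ that vanishes beyond some point $A_{\max}$. Each item carries a virtual age, starting from $a_{k,k-1}=0$. Let $\mathcal A_j$ be the set of live items at step $j$. The clock advances by the smallest $\Delta_j\ge0$ such that
\begin{equation}
\label{clock}
\sum_{k\in\mathcal A_j}b_k\,g\!\left(a_{k,j-1}+\frac{\Delta_j}{\omega_{kj}}\right)\le L .
\end{equation}
For $k\in\mathcal A_j$, the policy sets $a_{kj}=a_{k,j-1}+\Delta_j/\omega_{kj}$ and $z_{kj}=g(a_{kj})$. Other items are not stored, and their ages are frozen. Since $\omega_{kj}\le1$, the increment exists and is at most $A_{\max}$. The policy is causal. On traces it is blind, because $\omega_{kj}=1$.

One may view $g$ as the survival function of a random maximum caching time. The policy is then probabilistic caching in the sense of \cite{CP}, with time passing only while the buffer overflows.

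\subsection{Misses and Storage Cost in Virtual Time}

Let $a_k$ be the final age of item $k$, and let $Y=\E\sum_j\Delta_j$. Let $\mathcal G_j$ be the $\sigma$-field generated by the requests observed up to step $j$ and by all random seeds. By independence of the delays,
\begin{equation}
\label{swap}
\E\{\chi_k\xi\}=\E\{\omega_{kj}\xi\}
\end{equation}
for every $\mathcal G_j$-measurable $\xi\ge0$ that vanishes when $k\notin\mathcal A_j$. Define
\[
c_g(a)=1-g(a)+\int_0^ag(s)ds .
\]
The first lemma takes the place of Little's law and needs no stationarity.

\begin{lemma}
\label{lem_little}
The virtual clock policy satisfies $M+LY\le\sum_kb_k\E\{\chi_kc_g(a_k)\}$.
\end{lemma}
\begin{IEEEproof}
The left side of Eq. (\ref{clock}) exceeds $L$ when $\Delta_j$ is replaced by any $s\in[0,\Delta_j)$. Integration over $s$ gives
\[
L\Delta_j\le\sum_{k\in\mathcal A_j}b_k\,\omega_{kj}\int_{a_{k,j-1}}^{a_{kj}}g(s)ds .
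\]
Take expectations, apply Eq. (\ref{swap}), and sum over $j$. This yields $LY\le\sum_kb_k\E\{\chi_k\int_0^{a_k}g\}$. The missed fraction of a requested item is almost surely at most $1-g(a_k)$. Adding the two bounds completes the proof.
\end{IEEEproof}

The ages produced by this one run also bound the informed tradeoff at every buffer size.

\begin{lemma}
\label{lem_dual}
For all $A>0$ and $\ell\ge0$,
\[
\sum_kb_k\E\{\chi_k\min(a_k,A)\}\le AM^*(\ell)+\ell Y .
\]
\end{lemma}
\begin{IEEEproof}
Run any informed policy with buffer size $\ell$ on the same requests. Let $z'_{kj}$ be its holdings, and let $z'_k$ be the fraction of item $k$ that it serves. Since holdings do not increase, every requested item satisfies
\[
\min(a_k,A)\le A(1-z'_k)+z'_ka_k\le A(1-z'_k)+\sum_{j:\,k\in\mathcal A_j}\frac{z'_{kj}\Delta_j}{\omega_{kj}} .
\]
Multiply by $b_k\chi_k$, sum over $k$, and take expectations. The first term gives $A$ times the expected misses of the informed policy. By Eq. (\ref{swap}), the second gives $\sum_j\E\{\Delta_j\sum_{k\in\mathcal A_j}b_kz'_{kj}\}\le\ell Y$. Now take the infimum over informed policies.
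\end{IEEEproof}

\subsection{Choosing the Retention Function}

Define the basic retention functions by $g_0=0$ and
\[
g_A(a)=\frac{(1-e^{a-A})^+}{p_A},\qquad A>0 .
\]
Write $c_A$ for $c_{g_A}$. For $A>0$ we have $g_A(0)=1$ and $g_A-g_A'=1/p_A$ on $(0,A)$. Therefore
\begin{equation}
\label{cA}
c_0(a)=1,\qquad c_A(a)=\frac{\min(a,A)}{p_A}.
\end{equation}
Put $U_A=\sum_kb_k\E\{\chi_kc_A(a_k)\}$ and $v=LY/W$. Consider the family $\mathcal H$ of affine functions
\[
h_0(v)=1-v,\qquad h_{A,x}(v)=\frac{A\mu(x)+xv}{p_A}-v\qquad(A>0,\ x\ge0).
\]
If the instance obeys $\mu$, then Lemma \ref{lem_dual} and Eq. (\ref{cA}) give
\begin{equation}
\label{lines}
U_0/W-v=h_0(v),\qquad U_A/W-v\le h_{A,x}(v),
\end{equation}
whichever retention function drives the clock.

\begin{lemma}
\label{lem_env}
For every $v\ge0$, $\inf_{h\in\mathcal H}h(v)\le\Psi(\mu)$.
\end{lemma}
\begin{IEEEproof}
Let $m_0$ be the infimum. We may assume $m_0>0$. Put $\theta=m_0+v$ and $u=v/\theta$. The inequality $m_0\le h_0(v)$ gives $\theta\le1$. The inequality $m_0\le h_{A,x}(v)$ reads $\theta(p_A-ux)/A\le\mu(x)$. By Eq. (\ref{var}), $\theta\psi(ux)\le\mu(x)$ for every $x$. Hence $m_0=\theta(1-u)\le\Psi(\mu)$.
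\end{IEEEproof}

\begin{theorem}
\label{thm_known}
For every profile $\mu$ and every $\epsilon>0$, there is a convex combination $g$ of at most two basic retention functions with the following property. For every $L>0$ and every instance obeying $\mu$, the virtual clock policy with divisible files has $m\le\Psi(\mu)+\epsilon$.
\end{theorem}
\begin{IEEEproof}
Let $\beta=\Psi(\mu)+\epsilon$. By Lemma \ref{lem_env}, the open sets $\{v\mid h(v)<\beta\}$, $h\in\mathcal H$, cover $[0,1]$. Select a finite subfamily that still covers $[0,1]$ and contains $h_0$. Among its strictly decreasing members, let $h_1$ be the one that takes the value $\beta$ at the smallest point $v_1$. Then $v_1\le1-\beta<1$.

If $v_1<0$, then $h_1\le\beta$ on $[0,\infty)$. Otherwise, some member $h_2$ satisfies $h_2(v_1)<\beta$, and its slope is nonnegative by the choice of $h_1$. A convex combination of $h_1$ and $h_2$ then has slope zero, and its value at $v_1$ is at most $\beta$. In both cases we have a combination $\sum_i\pi_ih_i\le\beta$ on $[0,\infty)$.

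Let $A_i$ be the parameter of $h_i$, taken to be $0$ for $h_0$, and set $g=\sum_i\pi_ig_{A_i}$. Since $c_g$ is affine in $g$, Lemma \ref{lem_little} and Eq. (\ref{lines}) give
\[
m\le\sum_i\pi_i(U_{A_i}/W-v)\le\sum_i\pi_ih_i(v)\le\beta .
\]
\end{IEEEproof}

\subsection{Probabilistic Caching of Whole Files}

\begin{lemma}
\label{lem_round}
Suppose that all sizes are $1$ and $L$ is a positive integer. A deterministic causal policy with effective throughput $R$ can be converted into a randomized causal whole-file policy with effective throughput at least $\gamma_LR$ on every instance, where
\[
\gamma_L=\max\left\{\frac14,\ 1-\frac{1+\sqrt{\ln L}}{\sqrt L}\right\}.
\]
The conversion preserves blindness.
\end{lemma}
\begin{IEEEproof}
Simulate the given policy. Draw independent variables $\zeta_k$ uniformly from $[0,1]$, and call a pending item marked at step $j$ if $\zeta_k<(1-\epsilon)z_{kj}$. At each step, discard the unmarked items. Then admit the new item if it is marked and there is room.

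Condition on all delays, which fixes the $z_{kj}$. A marked arrival $k$ is blocked only if at least $L$ other items are marked. Their number is independent of $\zeta_k$, and is a sum of independent indicators with mean at most $(1-\epsilon)L$. By Markov's inequality and the Chernoff bound, it reaches $L$ with probability at most $\delta=\min\{1-\epsilon,e^{-\epsilon^2L/2}\}$. Thus each requested item is served with probability at least $(1-\epsilon)(1-\delta)$ times its simulated fraction. Take $\epsilon=\frac12$ or $\epsilon=\sqrt{(\ln L)/L}$.
\end{IEEEproof}

\section{Universal Arithmetic Caching}

A user without arrival statistics will usually not know a profile either. In this section, the retention function is learned from the virtual ages. We assume $b_k\le L$ for all $k$.

Fix an integer $K\ge3$, and define a grid by $p_{A_i}=i/K^2$ for $K\le i<K^2$. We use the inequality $A/p_A\le1+A$, which shows that $c_{A_i}\le1+2\ln K\le3\ln K$.

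\begin{lemma}
\label{lem_grid}
For every $A\ge0$ there is a grid point with $c_{A_i}\le(1+1/K)c_A$ on $[0,\infty)$.
\end{lemma}
\begin{IEEEproof}
If $A\ge A_K$, take the largest $A_i\le A$. Then $p_A\le p_{A_i}+K^{-2}\le(1+1/K)p_{A_i}$, and Eq. (\ref{cA}) gives the claim. Otherwise take $i=K$, for which $A_K/p_{A_K}=K\ln\frac K{K-1}\le1+1/K$. This settles $A=0$. For $0<A<A_K$, use in addition $\min(a,A_K)/A_K\le\min(a,A)/A\le c_A(a)$.
\end{IEEEproof}

The universal policy groups the items into epochs. An epoch is complete once the sum of $b_k(1-q_k)$ over its items reaches $KL$. When the next item arrives, the buffer is emptied, and all earlier items are excluded from the later sets $\mathcal A_j$. During epoch $e$, the clock is driven by $\sum_i\pi_{e,i}g_{A_i}$. The probability vector $\pi_e$ is given by
\[
\pi_{e,i}\propto\exp\Big(-\frac1{KD}\sum_{e'<e}\Lambda_{e',i}\Big),\qquad D=3(K+1)L\ln K,
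\]
where
\[
\Lambda_{e,i}=\sum_{j\in e}\sum_{k\in\mathcal A_j}b_k\,\omega_{kj}\big[c_{A_i}(a_{kj})-c_{A_i}(a_{k,j-1})\big].
\]
The user knows $\Lambda_{e,i}$ at the last step of epoch $e$. Hence the policy is causal, and it is blind on traces.

\begin{theorem}
\label{thm_univ}
Consider divisible files with $b_k\le L$. For every instance and every profile $\mu$ that it obeys, including $\mu(x)=m^*(xL)$, the universal policy satisfies
\begin{equation}
\label{univ}
m\le\Psi(\mu)+\frac4K+11K^2(\ln K)^2\frac LW .
\end{equation}
\end{theorem}
\begin{IEEEproof}
The demand of an epoch is at most $(K+1)L$, and $\omega_{kj}\le1-q_k$. Therefore $0\le\Lambda_{e,i}\le D$. By convexity,
\[
e^{-\Lambda_{e,i}/(KD)}\le1-p_{1/K}\Lambda_{e,i}/D .
\]
Thus, in epoch $e$, the logarithm of the sum of the unnormalized weights falls by at least $(p_{1/K}/D)\,\pi_e\cdot\Lambda_e$. It starts below $2\ln K$ and ends at no less than $-\sum_e\Lambda_{e,i}/(KD)$. For every $i$ and every realization, it follows that
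\begin{equation}
\label{hedge}
\sum_e\pi_e\cdot\Lambda_e\le\Big(1+\frac1K\Big)\Big(\sum_e\Lambda_{e,i}+2KD\ln K\Big).
\end{equation}

Since $c_{A_i}(0)=0$, Eq. (\ref{swap}) gives $\E\sum_e\Lambda_{e,i}=U_{A_i}$. The vector $\pi_e$ is $\mathcal G_j$-measurable for $j\in e$, so the proof of Lemma \ref{lem_little} applies within each epoch. By Eq. (\ref{swap}), its right side for epoch $e$ is $\E\{\pi_e\cdot\Lambda_e\}$. The only additional misses come from emptying the buffer. This happens at most $W/(KL)$ times and costs at most $L$ each time. Hence
\[
M+LY\le\E\sum_e\pi_e\cdot\Lambda_e+W/K .
\]
Let $U=\inf_{A\ge0}U_A\le W$. Eq. (\ref{hedge}) and Lemma \ref{lem_grid} now yield
\begin{align*}
M+LY&\le(1+1/K)^2U+6(K+1)^2(\ln K)^2L+W/K\\
&\le U+4W/K+11K^2(\ln K)^2L .
\end{align*}
The proof of Lemma \ref{lem_dual} is unchanged for the smaller sets $\mathcal A_j$, so Eq. (\ref{lines}) holds. By Lemma \ref{lem_env}, $U/W-v\le\Psi(\mu)$, which proves Eq. (\ref{univ}).
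\end{IEEEproof}

The excess in Eq. (\ref{univ}) is uniform over all profiles. For unit sizes, Lemma \ref{lem_round} gives a whole-file version at an additional cost of at most $1-\gamma_L$.

\section{The Minimax Miss Ratio}

In this section, we show that $\Psi(\mu)$ cannot be improved. We treat two settings with unit sizes.
\begin{itemize}
\item In \emph{Setting I}, all RDIs are two-point and the policy is causal. The user knows exactly when each item may be requested, and with what probability.
\item In \emph{Setting II}, instances are traces and the policy is blind.
\end{itemize}

\subsection{Two Hard Arrival Processes}

\begin{lemma}
\label{lem_block}
Let $0<u_1<u_2<1$ and $\delta>0$, and let $\mathcal X\subset(0,1/u_1)$ be finite. In each setting, for every sufficiently large integer $L$, there is a random finite instance whose arrivals and possible request times lie in a fixed bounded interval, with $L\le\E W<\infty$, such that:
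\begin{enumerate}
\item[(a)] at most $L/u_1$ items are live at any step;
\item[(b)] for each $x\in\mathcal X$, an informed whole-file policy with buffer size $xL$ has $\E M\le(\psi(u_1x)+\delta)\E W$;
\item[(c)] every policy of the setting with buffer size $L$ has $\E R\le u_2\E W$, even if it splits files.
\end{enumerate}
\end{lemma}

Let $N=\lceil L/u_2\rceil$, so that $N\le L/u_1$ for large $L$. For $x\in\mathcal X$, define $A=A(x)$ by $e^{-A}=\psi(u_1x)$. By Eq. (\ref{var}), $\int_0^Ase^{-s}ds=u_1x$.

\begin{IEEEproof}[Proof for Setting I]
Generate a tree whose root has level $N$. Every node of level $i\ge1$ independently has $J$ children of level $i-1$, where $\Pr\{J=j\}=\eta(1-\eta)^{j-1}$ for $j\ge1$. The nodes of level $0$ are leaves. Assign the interval $[0,1)$ to the root. If a node has the interval $[s,d)$, assign to its $j$th child the middle third of
\[
\big[d-2^{1-j}(d-s),\ d-2^{-j}(d-s)\big).
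\]
The interval of a node thus depends only on its address in the tree.

A node of level $i\ge1$ with interval $[s,d)$ is an item that arrives at time $s$. It is requested at time $d$ with probability $\eta^{N-i}$, and otherwise never. The expected number of nodes of level $i$ is $\eta^{-(N-i)}$. Each of the levels $1,\ldots,N$ therefore has expected demand $1$, and $\E W=N$. The live items always lie on one path from the root, which proves (a).

For (c), condition on the depth-first history up to the start of the interval of a given leaf, together with past requests and the policy's seed. This determines the fractions $z_1,\ldots,z_N$ held of the leaf's ancestors, and $\sum_iz_i\le L$. The history reveals only that each ancestor has at least as many children as have appeared. Since $J$ is geometric, the leaf is the last one under its ancestor of level $i$ with conditional probability $\eta^i$. Attribute the hit of each item to its last leaf. The conditional expectation of the hits attributed to this leaf is at most
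\[
\sum_iz_i\,\eta^i\,\eta^{N-i}\le L\eta^N .
\]
There are $\eta^{-N}$ leaves on average. Hence $\E R\le L\le u_2\E W$.

For (b), call an item short if it has at most $A/\eta$ children. Keep an item throughout its interval if it is short and fewer than $\lfloor xL\rfloor$ of its ancestors are short. This respects the buffer size $xL$, and for each realized tree it is an informed policy for the resulting instance. The expected number of nodes of level $i$ whose ancestors have $j_1,\ldots,j_{N-i}$ children is
\[
\prod_lj_l\Pr\{J=j_l\}=\eta^{-(N-i)}\prod_lj_l\,\eta^2(1-\eta)^{j_l-1}.
\]
Under this counting measure, once normalized, the ancestors are independently short with probability
\[
\hat p=\sum_{j\le A/\eta}j\eta^2(1-\eta)^{j-1}.
\]
The expected missed demand at each level is consequently at most
\begin{equation}
\label{treemiss}
\Pr\{J>A/\eta\}+\Pr\{\mathrm{Bin}(N,\hat p)\ge\lfloor xL\rfloor\}.
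\end{equation}
As $\eta\to0$, the first term tends to $e^{-A}$, and $\hat p\to\int_0^Ase^{-s}ds=u_1x$. Fix $\eta$ so that, for all $x\in\mathcal X$, the first term is at most $e^{-A}+\delta/2$ and $\hat p<u_2x$. Then $N\hat p/L\to\hat p/u_2<x$. By Chebyshev's inequality, the second term in Eq. (\ref{treemiss}) vanishes as $L\to\infty$. This proves (b).
\end{IEEEproof}

\begin{IEEEproof}[Proof for Setting II]
Take $N$ independent Poisson processes of unit rate, and start each with one item at time $0$. At each point of a process in $(0,T_0)$, its current item is requested and a new one arrives. The remaining items are requested at time $T_0$. Every realization is a trace, $\E W=N(T_0+1)$, and (a) holds.

Given the past, each request before $T_0$ is uniform over the $N$ pending items. A blind policy therefore has $\E R\le NT_0\cdot L/N+L\le u_2\E W$, which is (c).

For (b), continue the processes beyond $T_0$. Call a noninitial item short if the next point of its process occurs within time $A$ of its arrival. Admit each short item if there is room, and keep it until it is requested. At any fixed time, a process has a short pending item with probability at most $\int_0^Ase^{-s}ds=u_1x$. Since the processes are independent,
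\[
\frac{\E M}{\E W}\le\frac1{T_0+1}+e^{-A}+\Pr\{\mathrm{Bin}(N,u_1x)\ge\lfloor xL\rfloor\}.
\]
Take $T_0=2/\delta$ and let $L$ be large.
\end{IEEEproof}

\subsection{The Minimax Theorem}

\begin{theorem}
\label{thm_main}
Let $\mu$ be any profile.
\begin{enumerate}
\item[(i)] For divisible files of arbitrary sizes, $V_L(\mu)=\Psi(\mu)$ for every $L>0$.
\item[(ii)] For files of unit size, the minimax miss ratio tends to $\Psi(\mu)$ as the integer $L$ tends to infinity, whether or not files may be split.
\end{enumerate}
Both statements remain true if the RDIs are restricted to be two-point. They also remain true if instances are restricted to traces and policies are required to be blind.
\end{theorem}
\begin{IEEEproof}
All upper bounds follow from Theorem \ref{thm_known} and Lemma \ref{lem_round}. We prove the lower bound of (ii) in either setting, against policies that may split files.

Assume $\Psi(\mu)>0$, and let $(\theta,u)$ attain the maximum in Eq. (\ref{Psi}). Then $\theta>0$ and $u<1$. Choose $u<u_1<u_2<1$ and $0<\theta_1<\theta$, and put
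\[
3\delta=(\theta-\theta_1)\psi(u/u_1)>0 .
\]
Choose $0=x_0<\cdots<x_I=1/u_1$ with $\psi(ux_i)-\psi(ux_{i+1})\le\delta$. Apply Lemma \ref{lem_block} with $\mathcal X=\{x_1,\ldots,x_{I-1}\}$, and denote the expected demand of its instance by $\bar W$. Property (b) also holds trivially at $x_0$.

Append $Z=\lceil\bar W(1/\theta_1-1)\rceil$ items with zero delay. The ratio $\theta_L=\bar W/(\bar W+Z)$ lies in $[\theta_1-1/L,\theta_1]$. Concatenate $T$ independent copies of this instance in disjoint time intervals. By (b) and the law of large numbers, with probability tending to $1$ as $T\to\infty$,
\[
m^*(x_iL)\le\theta_1\psi(u_1x_i)+2\delta\le\theta\psi(ux_i)-\delta\le\theta\psi(ux_{i+1}),\qquad0\le i<I .
\]
Since $m^*$ and $\psi$ are nonincreasing, this implies $m^*(xL)\le\theta\psi(ux)\le\mu(x)$ on $[0,1/u_1]$. For larger $x$, property (a) gives $m^*(xL)=0$. The concatenated instance therefore obeys $\mu$ with probability tending to $1$.

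Suppose that a policy has $m\le V$ on every instance of the setting that obeys $\mu$. The ratio $W/T$ converges in mean, so the exceptional instances contribute $o(T)$ to $\E M$. Thus
\[
\E M\le VT(\bar W+Z)+o(T).
\]
On the other hand, (c) applies to each copy conditionally on the earlier ones, and gives $\E M\ge T\bar W(1-u_2)$. Hence $V\ge\theta_L(1-u_2)$. Let $L\to\infty$, and then $\theta_1\to\theta$ and $u_2\to u$. This proves (ii).

Scaling all file sizes and the buffer by a common factor changes neither miss ratios nor profiles. The same instances, scaled to any prescribed $L$, prove the lower bound in (i).
\end{IEEEproof}

The two settings isolate different kinds of ignorance. Unknown arrivals alone force the miss ratio $\Psi(\mu)$, and so does the absence of RDI on traces. In the first construction, the demand probabilities and delays span many orders of magnitude. Theorem \ref{thm_main} does not exclude better guarantees for causal policies when those ranges are restricted.

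\section{Caching with Bounded Overload}

An instance has \emph{overload at most $\rho$} if the total size of its live items is almost surely at most $\rho L$ at every step. A policy is $\sigma$-competitive on these instances if $R\ge R^*(L)/\sigma$ for all of them. For $\rho>1$, define
\[
\sigma(\rho)=\rho\,\big(1-\psi(1/\rho)\big).
\]
Convexity of $\psi$ gives $\sigma(\rho)\ge1$. The series $\varphi(1-r)=\sum_{i\ge2}\frac{r^i}{i(i-1)}$ gives
\[
\sigma(\rho)\le\sqrt{2\rho},\qquad\sigma(\rho)=\sqrt{2\rho}-\tfrac13+O(\rho^{-1/2}).
\]

\begin{theorem}
\label{thm_sqrt}
Let $\rho>1$ be known to the user. For divisible files of arbitrary sizes, the optimal competitive ratio of causal policies under overload at most $\rho$ is exactly $\sigma(\rho)$. For whole files of unit size, it is at most $4\sigma(\rho)$ for every integer $L\ge1$, and tends to $\sigma(\rho)$ as $L\to\infty$.
\end{theorem}
\begin{IEEEproof}
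Write $\sigma=\sigma(\rho)$, and let $e^{-A}=\psi(1/\rho)$. This $A$ attains the supremum in Eq. (\ref{var}) for $y=1/\rho$, so
\begin{equation}
\label{Asigma}
A\sigma=1+\rho(A-p_A).
\end{equation}
Run the virtual clock with
\[
g(a)=\frac{(1-e^{a-A})^++A-p_A}{A\sigma}.
\]
This function starts at $1/\sigma\le1$. It does not vanish, but Eq. (\ref{Asigma}) shows that it is below $1/\rho$ for $a\ge A$. Hence $\Delta_j\le A$ exists at every step, which is all that the proofs of Lemmas \ref{lem_little} and \ref{lem_dual} require. Direct calculation gives
\[
c_g(a)=1-\frac1\sigma+\frac{\min(a,A)+(A-p_A)a}{A\sigma}.
\]
By Eq. (\ref{swap}),
\[
\sum_kb_k\E\{\chi_ka_k\}=\sum_j\E\Big\{\Delta_j\sum_{k\in\mathcal A_j}b_k\Big\}\le\rho LY .
\]
The two lemmas, with $\ell=L$, now imply
\[
M+LY\le\Big(1-\frac1\sigma\Big)W+\frac{AM^*(L)+[1+\rho(A-p_A)]LY}{A\sigma}.
\]
The terms in $Y$ cancel by Eq. (\ref{Asigma}), leaving $R\ge R^*(L)/\sigma$. For whole files, Lemma \ref{lem_round} gives the ratio $\sigma/\gamma_L$.

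For the converse, apply Lemma \ref{lem_block} in Setting I with $u_1=1/\rho$ and $\mathcal X=\{1\}$. For large $L$, every competitive ratio is at least $(1-\psi(1/\rho)-\delta)/u_2$. Let $\delta\to0$ and $u_2\to1/\rho$. Scaling the sizes gives the bound for divisible files at every $L$.
\end{IEEEproof}

\begin{corollary}
Consider online weighted interval scheduling on $L$ identical machines. Intervals arrive at their start times, may be aborted, and pay their weight only if completed. Suppose that at most $\rho L$ intervals contain any point, for a known $\rho>1$. The optimal randomized competitive ratio against an oblivious adversary is at most $4\sqrt{2\rho}$ for every $L$, and tends to $\sigma(\rho)$ as $L\to\infty$.
\end{corollary}
\begin{IEEEproof}
Divide all weights by the largest one. An interval $[s,d)$ of weight $w$ then becomes a unit item that arrives at $s$ and is requested at $d$ with probability $w$. Expected hits equal expected completed weight. Multiplying all $\omega_{kj}$ by a constant rescales the $\Delta_j$ and leaves the ages unchanged, so the policy need not know the largest weight. The converse in Theorem \ref{thm_sqrt} uses only items of this form and a whole-file benchmark.
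\end{IEEEproof}

This algorithm needs to learn the end of an interval only when it occurs. The lower bound holds even if lengths are announced on arrival.

\section{Numerical Results}

In this section, the formulas are evaluated for three kinds of prior knowledge. The values are exact minimax quantities for divisible files, rounded to the digits shown.

First, suppose that only $m^*(L)\le C$ is known, with $0<C<1$. For $\theta\ge C$, the best choice in Eq. (\ref{Psi}) is $u=\varphi(C/\theta)$, which gives $\theta(1-u)=C(1+\ln(\theta/C))$. Smaller $\theta$ give less than $C$. Hence $\Psi=C(1+\ln(1/C))$. For $C=1\%$, the minimax miss ratio is $5.61\%$.

Second, suppose that the whole tradeoff lies below a power law, $\mu(x)=\min\{1,Cx^{-\alpha}\}$ with $\alpha>0$. Let $\kappa_\alpha=\max_{0\le m\le1}m\,\varphi(m)^\alpha$. The constraint in Eq. (\ref{Psi}) becomes $\theta\le Cu^\alpha/\kappa_\alpha$. For $C\le\kappa_\alpha$, we obtain
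\[
\Psi(\mu)=\frac{\alpha^\alpha}{(1+\alpha)^{1+\alpha}\,\kappa_\alpha}\,C .
\]
The factor multiplying $C$ is about $1.96$ for $\alpha=\frac12$ and $2.46$ for $\alpha=1$. With $C=1\%$ and $\alpha=\frac12$, the minimax miss ratio falls from $5.61\%$ to $1.96\%$. Thus the behavior of the tradeoff at other buffer sizes removes the logarithmic loss. By Theorem \ref{thm_univ}, a user with sufficiently large total demand approaches this guarantee without knowing $C$ or $\alpha$.

Third, the competitive ratio $\sigma(\rho)$ is about $1.63$, $4.12$, and $13.8$ for overloads $\rho=2$, $10$, and $100$, respectively.

\section{Conclusions}

We have determined the minimax miss ratio of time domain buffer sharing with unknown arrivals and independent request delays, for every upper bound on the informed communication-storage tradeoff. The result is exact for divisible files and asymptotic in the buffer size for whole files of equal size. A virtual clock converts the hard buffer constraint into a bound on mean virtual caching time, and the same virtual ages bound the informed tradeoff at all buffer sizes. As a result, the worst case is described by a two-parameter family of memoryless sources, and a mixture of two timer distributions approaches it. The mixture can be learned online when the demand is large relative to the buffer. Under bounded overload, the optimal competitive ratio for the effective throughput grows as the square root of twice the overload. The exact minimax value for a small buffer of indivisible files remains open.

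\end{document}
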